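# Greedy and Multiplier-Based Return Removal with Reinstatement Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data-driven portfolio optimization maximizes the worst of $N$ observed returns after $q$ of them have been discarded, and requires the discarded returns to lie below the optimal level. Since the best choice is a combinatorial problem, returns are commonly removed one at a time, by largest gain (the greedy rule) or by largest Lagrange multiplier. Returns that recover must then be reinstated. This paper asks what these shortcuts cost. For long-only portfolios of $n$ assets, we prove that predicting the output of either rule is PSPACE-complete, under any polynomial-time reinstatement schedule that keeps at most $q$ returns discarded. Unless the polynomial hierarchy collapses, the shortcuts are thus harder than the optimal selection they replace. On nondegenerate data they make at most $\binom{q+n-1}{n}$ removals. With immediate reinstatement, $q\ge 8n$ and $N\ge 2q$, the greedy rule can need $\lfloor q/4n\rfloor^{n}$ removals and the multiplier rule $\lfloor q/4n\rfloor^{n-1}$. For larger $q$, and up to a logarithm in the base, the same occurs with high probability for iid returns from a density chosen for the given problem size.

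*Key words:* Scenario design, Portfolio optimization, Constraint removal, Value-at-Risk, Computational complexity.

## 1 Preliminaries

Let $r(1),\dots,r(N)\in\mathbb R^n$ be the returns of $n\ge2$ assets over $N$ past periods. A portfolio is a point of the simplex $\mathcal X=\{x\ge0:\mathbf 1^\top x=1\}$, and its return in period $i$ is $\varrho_i(x)=r(i)^\top x$. For a set $D$ of discarded periods, let LP$(D)$ be the linear program

$$\gamma(D)=\max_{x\in\mathcal X,\,\gamma}\ \gamma\qquad\text{subject to: }\ \varrho_i(x)\ge\gamma,\quad i\notin D. \tag{1}$$

We write $x(D)$ for its optimal portfolio and $S(D)=\{i:\varrho_i(x(D))<\gamma(D)\}\subseteq D$ for the periods of shortfall.

Calafiore [4] fixes $1\le q\le N-n-1$ and invests in $x(D)$, where $D$ is produced by a *selection rule*. The main requirement on the rule, condition (c) in [4], is that the $q$ discarded returns all fall short:

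$$|D|=q,\qquad S(D)=D. \tag{2}$$

For iid returns, the theory of random convex programs [3,7] then bounds the probability of a future shortfall. Three rules are proposed in [4]. The optimal rule maximizes $\gamma(D)$ by mixed-integer programming. The other two are meant to be cheaper, and remove returns sequentially, according to the gain in $\gamma$ or to the size of the Lagrange multipliers.

Sequential removal does not by itself ensure (2), because a return discarded early may recover when the portfolio moves. It must then be put back, and another one removed. The question we study is *how long this can go on, and whether the resulting portfolio is really easier to compute than the optimal one*.

Later work on discarding has concentrated on the probabilistic bounds, see [5,8,16]. Iteration bounds are available for other algorithms, such as the method of [18] for approximate stationary points. On the combinatorial side, Matoušek [15] finds the optimal selection by enumerating all sets with $S(D)=D$ and $|D|\le q$. For fixed $n$ there are $O(q^n)$ of them, see also [12]. We know of no earlier superlinear lower bound on the number of sequential removals, nor of a hardness result for their outcome.

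The closest results concern the simplex method. Klee and Minty [14] and Jeroslow [13] gave exponential examples for the largest-coefficient and largest-gain pivot rules. Adler, Papadimitriou and Rubinstein [1] constructed a pivot rule whose path is PSPACE-complete to predict, and Fearnley and Savani [10] proved this for Dantzig's rule. Our setting differs in that every step solves a whole linear program, the multipliers sum to one, and the starting point and stopping test are prescribed. We borrow from [14] and [2] the idea of triangular constraints with geometrically decreasing couplings. The evaluation of circuits by linear programs goes back to [9].

## 2 Selection rules as iterative procedures

Starting from $D=\emptyset$, the *removal procedure* repeats the following steps.

1. Solve LP$(D)$. If $|S(D)|=q$, stop and output $x^*=x(D)$.
2. Reinstate, that is delete from $D$, some of the elements of $D\setminus S(D)$. At least one must be reinstated if $|D|=q$.
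3. Add one index $i\notin D$ to $D$. The *greedy criterion* maximizes $\gamma(D\cup\{i\})$. The *multiplier criterion* maximizes the Lagrange multiplier $\lambda_i$ in LP$(D)$.

Each execution of Step 3 is a *pass*. The two criteria are rules (ii) and (iii) of Remark 1 in [4], with one return removed at a time; compare also the greedy algorithm in [7]. We always have $|D|\le q$, and (2) holds at termination.

The schedule of reinstatements is not specified in [4], so we leave it free. An *implementation* is a way of making the choices in Step 2 and of breaking ties. The *eager* implementation reinstates all of $D\setminus S(D)$ at once. At the other extreme, one may wait until $q$ returns have been removed.

Recall that a multiplier vector of (1) is a probability vector $(\lambda_i)_{i\notin D}$ such that $\max_{x\in\mathcal X}\sum_i\lambda_i\varrho_i(x)=\gamma(D)$. Our upper bound uses the following assumption, which also holds in the examples behind Theorems 1 and 2.

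**Assumption 1 (Nondegeneracy)** *For every value taken by $D$ during the procedure, LP$(D)$ has a unique solution and a unique multiplier vector.* ★

## 3 Complexity of the removal procedure

The first result concerns the output of the procedure, by whatever means it is computed.

**Theorem 1 (Hardness of the output)** *Fix either criterion, and an implementation whose choices are polynomial-time functions of the data and of $D$. Given rational returns and $q$, it is PSPACE-complete to decide whether the procedure stops with $x_1^*>1/2$.*

*Hardness holds already for instances on which, for both criteria and every implementation, Assumption 1 holds, Step 3 meets no ties, and the procedure stops with $x_1^*>0.9$ or $x_1^*<0.1$.*

*Moreover, there are instances with arbitrarily large $n$ and with $N,q=O(n)$ on which every implementation of either criterion makes $2^{\Omega(n)}$ passes.* ★

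Proof of Theorem 1: see Appendix A.3.

**Corollary 1 (Comparison with the optimal rule)** *An optimal selection and its portfolio can be computed in polynomial time with an NP oracle. If the weight $x_1^*$ in Theorem 1 could be computed in this way, even with an error of $0.4$, then $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$.* ★

Indeed, the values $\gamma(D)$ are rationals of polynomial size. Whether a given set extends to a set $D$ of size $q$ with $\gamma(D)\ge\gamma$ is a question in NP. Bisection on $\gamma$, followed by fixing the elements of $D$ one by one, proves the first statement. The second follows from Theorem 1.

We next count the passes in terms of both $n$ and $q$, and allow the returns to be random.

**Theorem 2 (Number of passes)** *Let $d=n$ for the greedy criterion and $d=n-1$ for the multiplier criterion.*

1. *Under Assumption 1, every implementation stops after at most $\binom{q+n-1}{n}$ passes.*
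2. *If $q\ge8n$ and $N\ge2q$, there is a nonempty open set of data on which the eager implementation makes at least $\lfloor q/(4n)\rfloor^{d}$ passes.*
3. *Let $\beta\in(0,1)$ and $N\ge2q$, and suppose that*
$$J\doteq\left\lfloor\frac{q}{32\,n\ln(4q/\beta)}\right\rfloor\ge2 .$$
*There is a return distribution with a density and bounded support, depending on $n,N,q,\beta$ and the criterion, such that on $N$ iid returns the eager implementation makes at least $J^d$ passes with probability at least $1-\beta$.* ★

Proof of Theorem 2: see Appendix A.4.

For fixed $n$, the worst case of the eager greedy rule on nondegenerate data is therefore $\Theta(q^n)$ passes. This is the order of the exhaustive enumeration in [15].

**Remark 1** (*Larger batches*) The rules in [4] may remove $h>1$ returns at a time. For fixed $h$ and eager reinstatement, their output remains PSPACE-hard. In the instances of Appendix A.3, replace $q$ by $hq$.

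For the greedy criterion, list every return $h$ times. A batch raises the level only if it consists of all $h$ repetitions of one return, so the original run is reproduced.

For the multiplier criterion, take $h$ blocks of variables $y^{(1)},\dots,y^{(h)}$ and variables $w_1,\dots,w_h$ of sum zero. Replace each return $f(y)$ by the $h$ returns $f(y^{(a)})+w_a$. When all blocks are in the same state, the solution has $w=0$ and each multiplier is divided by $h$. The $h$ largest multipliers then reproduce the original choice in every block. ★

**Remark 2** (*Giving up condition (2)*) The tail bound of [4] does not require this effort, as the argument of [7] shows. Assume iid returns and almost surely unique solutions of (1), and put $V(D)=\mathbb P\{r^\top x(D)<\gamma(D)\}$. After eliminating the budget equation, (1) has $n$ variables. By [6], for a fixed set $I$ of size $k$, the variable $V(I)$ is stochastically dominated by a Beta$(n,N-k-n+1)$ variable. Given the retained returns, $S(I)=I$ has probability $V(I)^k$.

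Any $D$ has the same solution as $I=S(D)$, and $S(I)=I$. Summing over $I$ gives, for any data-dependent $D$ with $|D|\le q$,

$$\mathbb P^N\{V(D)>z\}\le\sum_{k=0}^q\binom{k+n-1}{k}\bar\Phi(z;k+n-1,N)\le\binom{q+n}{q}\bar\Phi(z;q+n,N),$$

where $\bar\Phi(z;a,N)=\sum_{j\le a}\binom Njz^j(1-z)^{N-j}$. This is the bound in Lemma 1 of [4]. One may thus interrupt the procedure at any time and keep the guarantee, at the price of leaving part of the allowance of $q$ shortfalls unused. ★

## 4 Construction of the return data

The lower bounds are obtained in two steps. We first encode a discrete dynamical system in a max-min problem. We then replicate the constraints so that the removal procedure follows the system.

### 4.1 Triangular networks

A *network* has units $j=0,\dots,m$ and a maximal depth $K\ge1$. A *type* is a triple $t=(j,s,k)$, consisting of a unit $j$, a sign $s=\pm1$ and a depth $k\in\{0,\dots,K\}$. Unit $0$, the *root*, has only the sign $+1$. Each type $t$ of unit $j$ carries a *priority* $p(t)>0$ and real weights $a_i(t)$ for $i>j$.

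A *state* is a vector of depths $b\in\{0,\dots,K\}^{m+1}$. It determines signals $c_j$, signs $\sigma_j$ and *current types* $t_j$ by the recursion

$$c_0=1,\qquad \sigma_j=\operatorname{sign}c_j,\qquad t_j=(j,\sigma_j,b_j),\qquad c_i=\sum_{j<i}a_i(t_j)\,|c_j|. \tag{3}$$

We require all signals to be nonzero. The *score* of unit $j$ is $p(t_j)|c_j|$.

To *advance* a unit $j$ with $b_j<K$, increase $b_j$ by one. Then, for $i=j+1,\dots,m$ in turn, recompute $c_i$, and reset $b_i$ to zero if its sign has changed.

A *run* consists of states $b^0=0,b^1,\dots,b^T$ and units $j_0,\dots,j_T$, where $b^{l+1}$ results from $b^l$ by advancing $j_l$. The last unit $j_T$ is selected but not advanced. The run is *balanced* if, at every state $b^l$:

- unit $j_l$ has strictly the largest score, and this score is at least $1$;
- the sum of all scores differs from its initial value by less than $1/2$.

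The counterpart of a run for linear programs is the following.

**Definition 1 (Path)** *A path in a linear program is a sequence $(B_l,W_l,\pi_l)$, $l=0,\dots,T$, where $B_l$ and $W_l$ are sets of constraints, $\pi_l\in B_l$ and $W_0=\emptyset$, such that:*

*(P1) $B_l$ has as many constraints as there are variables. They are simultaneously tight at a unique point $v_l$, which is optimal for $B_l$ with strictly positive multipliers.*

*(P2) At $v_l$ the constraints in $W_l$ are violated, and those outside $B_l\cup W_l$ hold strictly.*

*(P3) For $l<T$, the set $W_l\cup\{\pi_l\}$ contains $W_{l+1}$ and is disjoint from $B_{l+1}$.* ★

**Lemma 1 (From runs to paths)** *For every run there are affine functions $f_t$, indexed by the types, such that the problem $\max\{\gamma:f_t(y)\ge\gamma\ \text{for all }t\}$ has a path with*

$$\pi_l=t_{j_l},\qquad W_l=\{(j,\sigma_j,k):k<b_j\},$$

*both evaluated at $b^l$. This can be done in either of the following forms.*

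1. *The variable $y$ lies in $\mathbb R^m$, and $B_l$ is the set of current types.*
2. *If the run is balanced: $y=(y_0,\dots,y_m)$, the set $B_l$ consists of the current types and one additional type $*$, and $\pi_l$ has strictly the largest multiplier. At $v_l$ we have $|y_j|<K+2$ for all $j$, and $y_m=\sigma_m(1+b_m)$. For a rational network, the $f_t$ are computable in polynomial time.* ★

Proof of Lemma 1: see Appendix A.1.

### 4.2 From paths to returns

Take a path in a max-min problem with $y\in\mathbb R^{n-1}$, and let $\lambda^l_t$ be the multipliers at $v_l$. Identify $\mathbb R^{n-1}$ affinely with the hyperplane $\mathbf 1^\top x=1$, so that all points of the path fall in the relative interior of $\mathcal X$. On this hyperplane every affine function has the form $r^\top x$, so it is a return vector.

A *copy* of type $t$ is a return $f_t+\delta\xi$, with a *shift* $\xi\in[0,1]$. Copies of the same type must have distinct shifts. The differences between consecutive shifts are the *gaps* of the type. A common positive factor, which does not affect the procedure, can bring all returns into $(-1,1)^n$.

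**Lemma 2 (Following a path)** *There is $\delta>0$, depending only on the max-min problem, the path and the identification, with the following property. Let the data consist of copies such that:*

*(C1) Every type has at least two copies, and $\pi_T$ has more than $q$.*

*(C2) The types in $W_l$ have fewer than $q$ copies in total, for $l\le T$. Those in $W_l\cup\{\pi_l\}$ have at most $q$, for $l<T$.*

*(C3) For all $l$ and $t\in B_l\setminus\{\pi_l\}$: under the multiplier criterion, $\lambda^l_{\pi_l}>\lambda^l_t$; under the greedy criterion, $\lambda^l_{\pi_l}$ times any gap of $\pi_l$ exceeds $\lambda^l_t$ times any gap of $t$.*

*Then the eager implementation goes through stages $l=0,\dots,T$. In stage $l$ it removes copies of $\pi_l$ in increasing order of shift, and it removes all of them if $l<T$. It satisfies Assumption 1, meets no ties, and stops in stage $T$ after at least $2T+1$ passes, with every weight within $0.01$ of that at $v_T$. It makes the same passes on a neighborhood of the data.*

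*The same stages and output result from any other implementation with the following property:*

*(C4) Whenever Step 3 is entered in a stage $l<T$ with a single copy of $\pi_l$ left, $D$ contains no copy of a type in $B_{l+1}\setminus B_l$.*

*For rational input, one may take $\delta=2^{-P}$, where $P$ is a fixed polynomial in the encoding length of the $f_t$ and of the identification.* ★

Proof of Lemma 2: see Appendix A.2.

## 5 Conclusions

When returns are reinstated until exactly $q$ of them fall short, the greedy and multiplier-based selection rules can solve PSPACE-complete problems. In the worst case they offer no computational advantage over optimal selection, and independence of the returns does not prevent the eager versions from running very long. Since the shortfall guarantee survives interruption, a cap on the number of passes is a safe remedy.

Two questions remain open. For the eager multiplier rule with fixed $n$, we have located the worst case only between the orders $q^{n-1}$ and $q^n$. Also, our examples use widely separated scales, so they do not determine the running time for a fixed return distribution or under noise of moderate size.

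## A Appendix: proofs

### A.1 Proof of Lemma 1

Let $A\ge1$ bound the absolute values of the weights, and put $\epsilon=1/(20(m+1)A(K+2))$. For $t=(j,s,k)$ and $y=(y_0,\dots,y_m)$, define

$$g_t(y)=1+k-sy_j+\sum_{i>j}\epsilon^{i-j}a_i(t)\,y_i. \tag{A.1}$$

We first find a path in the auxiliary program $\max\{y_0:g_t(y)\ge0\text{ for all }t\}$.

Fix a state $b$. The equations $g_{t_j}(y)=0$ are triangular, and we solve them from $j=m$ downwards. As long as the coordinates already found are below $K+2$ in absolute value, the sum in (A.1) is at most $1/20$ in absolute value. By induction, the unique solution satisfies

$$|\sigma_jy_j-(1+b_j)|\le1/20,\qquad |y_j|<K+2,\qquad y_m=\sigma_m(1+b_m).$$

At this point $g_{(j,\sigma_j,k)}$ is within $1/10$ of $k-b_j$, whereas $g_{(j,-\sigma_j,k)}>1$. This proves (P2).

Next, we claim that

$$y_0+\sum_{j=0}^m\epsilon^j|c_j|\,g_{t_j}(y)\quad\text{does not depend on }y. \tag{A.2}$$

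The coefficient of $y_0$ is $1-c_0=0$. For $i\ge1$, the coefficient of $y_i$ is $\epsilon^i\big(\sum_{j<i}a_i(t_j)|c_j|-\sigma_i|c_i|\big)$, which vanishes by (3). Thus (P1) holds, with multipliers $\epsilon^j|c_j|$.

When unit $j$ advances, its old current type becomes violated and its new current type is one step deeper. Any other unit either keeps its sign and depth, or changes sign and has depth zero. In the latter case it has no violated type, and its new current type was not violated before. This proves (P3).

*First form.* Put $f_t=g_t+y_0$ for the types of the root, and $f_t=g_t/\theta$ for the others, where $\theta>0$. These functions depend only on $y_1,\dots,y_m$. If we write $y_0$ for $\gamma$, the constraints $f_t\ge\gamma$ become $g_t\ge0$ and $g_t-\theta y_0\ge0$, respectively. For small $\theta$ this is a small perturbation of the auxiliary program. Conditions (P1) and (P2) consist of finitely many nonsingularity conditions and strict inequalities, so they persist.

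*Second form.* Let $\Sigma_l$ be the total score at $b^l$, and let $\Lambda=\Sigma_0+1/2$. Put

$$f_*=y_0,\qquad f_t=y_0+\frac{\Lambda\epsilon^j}{p(t)}\,g_t\quad\text{for }t=(j,s,k).$$

The constraints in $B_l$ are tight exactly when $\gamma=y_0$ and all $g_{t_j}$ vanish. At that point $f_t-\gamma$ has the sign of $g_t$, so (P2) and (P3) carry over. Set

$$\lambda_{t_j}=p(t_j)|c_j|/\Lambda,\qquad \lambda_*=(\Lambda-\Sigma_l)/\Lambda .$$

These numbers sum to one, and $\sum_{t\in B_l}\lambda_tf_t$ is constant by (A.2). Since the run is balanced, $0<\Lambda-\Sigma_l<1$. Hence they are positive multipliers, and $\lambda_{\pi_l}$ is strictly the largest. All coefficients are explicit, and only the initial state is needed to compute them. □

### A.2 Proof of Lemma 2

Let $\gamma_l$ be the level at $v_l$. By (P2) and (P3), the point $v_l$ satisfies the constraints in $B_{l+1}$. It differs from $v_{l+1}$, because $\pi_l$ is not tight there. By (P1), $v_{l+1}$ is the unique optimum for $B_{l+1}$. Therefore $\gamma_{l+1}>\gamma_l$.

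If each $t\in B_l$ is replaced by a copy with shift $\xi_t$, the multipliers are unchanged, the vertex moves by $O(\delta)$, and its level becomes

$$\gamma_l+\delta\sum_{t\in B_l}\lambda^l_t\xi_t\ \in\ [\gamma_l,\gamma_l+\delta]. \tag{A.3}$$

Choose $\delta$ so small that, for all $l$ and all shifts:

- the moved vertex lies in the relative interior of $\mathcal X$, with weights within $0.01$ of those at $v_l$;
- the strict inequalities in (P2) hold there for all copies of the types concerned;
- $\gamma_{l+1}-\gamma_l>2\delta$ if $l<T$.

For rational input, Cramer's rule bounds all inverse basis matrices above by $2^{\mathrm{poly}}$. It also bounds all the nonzero slacks, weights and level differences below by $2^{-\mathrm{poly}}$. These bounds do not depend on $T$, which gives the last statement of the lemma.

We prove by induction the following invariant for stage $l$:

> $D$ contains all copies of the types in $W_l$ and a proper initial segment, possibly empty, of the copies of $\pi_l$. It contains no other copy of a type in $B_l$.

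The invariant holds at the start. Whenever it holds, the lowest retained copies of the types in $B_l$ define a vertex that satisfies all other retained constraints strictly. This vertex is the unique solution of LP$(D)$, and $\lambda^l$ is the unique multiplier vector. The set $S(D)$ consists exactly of the copies of $W_l$ and the removed copies of $\pi_l$. Step 2 therefore preserves the invariant. By (C2), the procedure does not stop in a stage $l<T$, nor at the start of stage $T$.

Suppose that $l<T$ and a single copy of $\pi_l$ is left. After its removal, $D$ contains all copies of the types in $W_{l+1}$, by (P3). It contains no copy of a type in $B_{l+1}$, by the invariant and (C4). So this removal produces the invariant of stage $l+1$. For the eager implementation, (C4) follows from $D=S(D)$ and (P3).

It remains to see that Step 3 selects the lowest retained copy of $\pi_l$. For the multiplier criterion this is (C3). For the greedy criterion, we compare the gains.

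- Removing an inactive return gains nothing.
- Removing the active copy of a type $t$ that has another retained copy gains $\delta\lambda^l_t$ times a gap of $t$, by (A.3). This is at most $\delta$. By (C1), this case covers every $t\in B_l\setminus\{\pi_l\}$.
- Removing the last copy of $\pi_l$ gains at least $\gamma_{l+1}-\gamma_l-\delta>\delta$.

Together with (C3), these show that the copy of $\pi_l$ is strictly the best choice.

Each stage $l<T$ has at least two passes. In stage $T$, the size of $S(D)$ grows by one at each pass. By (C1) it reaches $q$ before the copies of $\pi_T$ are exhausted.

Finally, the eager run meets finitely many programs. Each has a nondegenerate solution in the relative interior of $\mathcal X$, at which only the $n$ basic returns equal the level. All choices follow from strict inequalities, and optimal values are continuous in the data. Hence the same passes occur on a neighborhood. □

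### A.3 Proof of Theorem 1

The procedure can be simulated in polynomial space. If it has not stopped after $2^N$ passes, it has repeated a set $D$ and never stops. This proves membership in PSPACE.

For hardness, let $F_0(z_1,\dots,z_\nu)$ be a Boolean formula with $\nu$ even, and define

$$F_i(z_{i+1},\dots,z_\nu)=\exists z_i\ \neg F_{i-1}(z_i,\dots,z_\nu).$$

Then $F_\nu=\exists z_\nu\forall z_{\nu-1}\cdots\forall z_1F_0$, and deciding its value is PSPACE-complete [17]. We build a network with $K=1$ that evaluates it. Put $\tau=1/(10(m+1))$; the number of units below does not depend on $\tau$.

*Gates and registers.* By (3), a signal can be any affine combination of the quantities $c_j^+=\max(c_j,0)$ and $b_j|c_j|$ of earlier units. The root supplies the constant term. Besides the root, we use two kinds of units.

A *gate* is never advanced and only provides $c_j^+$. For bits $u,v$ we have $u\wedge v=(2u+2v-3)^+$ and $\neg u=1-u$. Gates can therefore evaluate any Boolean circuit.

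A *register* stores the bit $b_j$. It has a *phase* $\phi_j$ and an *enabling bit* $e_j$, both Boolean functions of earlier registers. Its signal is

$$c_j=(2\phi_j-1)(1+\tau e_j)=2\phi_j-1+\tau\big(2(\phi_j\wedge e_j)-e_j\big).$$

A register is thus reset exactly when its phase changes. Since $|c_j|\ge1$, later units can read it through two gates:

$$b_j=\tfrac12\big(4b_j|c_j|-1\big)^+-\tfrac12\big(4b_j|c_j|-3\big)^+ .$$

All signals have absolute value between $1$ and $4$.

Give the registers distinct *ranks* $\rho_j\in(0,1)$, and assign the following priorities.

| Type | Priority |
|---|---|
| root | $1+\tau$ |
| gate | $\tau/4$ |
| register $j$, depth 0 | $1+\tau\rho_j$ |
| register $j$, depth 1 | $1/(1+\tau)$ |

Call a register *eligible* if $b_j=0$ and $e_j=1$. Eligible registers have scores above that of the root, and all other units have scores below it. Hence the largest score belongs to the eligible register of highest rank, or to the root if there is none. Our run advances that register and ends when the root is selected. Each score varies by at most $4\tau$, so the total varies by at most $0.4$, and the run is balanced.

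*The program.* The *main* registers are, in this order, a counter $z_\nu,\dots,z_1$ and accumulators $u_1,\dots,u_\nu$. They are followed by a *complement* $\bar w$ for each main register $w$. The necessary gates are inserted between the registers. With $z_{\nu+1}=0$ and $u_0=F_0(z)$, we set:

| Register | Phase | Enabling bit |
|---|---|---|
| $z_i$ | $z_{i+1}$ | $1$ |
| $u_i$ | $z_{i+1}$ | $z_1\wedge\dots\wedge z_{i-1}\wedge\neg u_{i-1}$ |
| $\bar w$ | $w$ | $\neg w$ |

In decreasing order of rank come the complements, then $u_1,\dots,u_\nu$, then $z_1,\dots,z_\nu$. The last unit is a gate with signal $c_m=2u_\nu-1$.

No unit reads a complement, so the complements do not affect the main registers. The counter moves only when no accumulator is eligible. Its lowest zero bit is then set, which resets the lower bits one after another. Thus $z$ counts in binary from $0$ to $2^\nu-1$. At each counter value, every accumulator is set at most once, and the run is finite.

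We claim that, when $z_1=\dots=z_i=1$, the accumulator $u_i$ settles at $F_i(z_{i+1},\dots,z_\nu)$. This is true for $i=0$. For $i\ge1$, consider a maximal stretch of the run in which $z_{i+1},\dots,z_\nu$ are constant. The register $u_i$ is zero at its start and is not reset during it. It can be enabled only at the two counter values with $z_1=\dots=z_{i-1}=1$, one for each value of $z_i$.

At either value, $u_i$ can be advanced only when none of $u_1,\dots,u_{i-1}$ is eligible. These registers then stay fixed until the counter moves, so by induction $u_{i-1}=F_{i-1}$. Hence $u_i$ ends at $1$ exactly when $F_{i-1}$ is false for some value of $z_i$. This proves the claim. In particular, $\sigma_m=+1$ at the end of the run if and only if $F_\nu$ is true.

*The returns.* Apply the second form of Lemma 1, with $n=m+2$. Identify $y$ with a portfolio through

$$x_1=0.5+0.45\,y_m,\qquad x_{j+2}=\frac{1+y_j/3}{50n}\quad(0\le j<m),\qquad x_n=1-\sum_{i<n}x_i .$$

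Along the path, $y_m=\sigma_m$ and $|y_j|<3$. All weights are therefore positive, and at $v_T$ the weight $x_1$ equals $0.95$ or $0.05$ according to whether $F_\nu$ is true or false.

Let $R=2\nu$ be the number of main registers, and put $q=2R+2$. Give the type $\pi_T=(0,+1,0)$ exactly $q+1$ copies and every other type two, with all gaps equal to $1/(q+1)$. Then (C1) holds, and (C3) holds for both criteria. A main register and its complement are never both set, so $|W_l|\le R$. This gives (C2).

We verify (C4) for an arbitrary implementation. If $\pi_l$ belongs to a complement, then $B_{l+1}\setminus B_l$ is a single type of depth one, and no such type is ever removed. If $\pi_l$ belongs to a main register, no complement is eligible, so exactly $R$ registers are set. With one copy of $\pi_l$ left, we have $|S(D)|=2R+1=q-1$. Since $|D|\le q-1$ on entering Step 3, it follows that $D=S(D)$, and (C4) follows from (P3).

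By Lemma 2, every implementation of either criterion stops with $x_1^*>0.9$ if $F_\nu$ is true, and with $x_1^*<0.1$ otherwise. The construction takes polynomial time.

For the last statement, keep only the counter and its complements, and let the last gate read $z_\nu$. Then $n$, $N$ and $q$ are all $\Theta(\nu)$, while $T\ge2^\nu-1$. □

### A.4 Proof of Theorem 2

*Part 1.* Removing a return with positive multiplier strictly raises the level. Otherwise, a multiplier vector of the relaxed program would be a second multiplier vector of the original one. Step 2 does not change the level. Under either criterion, the levels $\gamma_1,\gamma_2,\dots$ at which the passes start are therefore strictly increasing.

Let $S_a$ be the shortfall set at the start of pass $a$, so that $|S_a|\le q-1$. The convex sets $\{x\in\mathcal X:\varrho_i(x)>\gamma_a\}$, with $i$ retained, have empty intersection. By Helly's theorem in dimension $n-1$, this is already true for a set $H_a$ of at most $n$ retained indices. Clearly $H_a\cap S_a=\emptyset$. For $a'>a$, the portfolio of pass $a'$ has a return in $H_a$ that is at most $\gamma_a<\gamma_{a'}$, so $H_a\cap S_{a'}\ne\emptyset$.

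The skew two-families theorem [11] states that a sequence of pairs with these intersection properties, and with $|H_a|\le n$ and $|S_a|\le q-1$, has length at most $\binom{n+q-1}{n}$.

*A counter in base $J$.* Let $J\ge2$. Take $m+1=d$ units and $K=J-1$. The only nonzero weights are

$$a_{j+1}(j,s,k)=(-1)^ks^{K+1},$$

so all signals equal $\pm1$. With $\tau=1/(3d^2)$, let $p(j,s,k)=1+(j+1)\tau$ for $k<K$, and $p(j,s,K)=1-j\tau$.

The largest score belongs to the last unit $j$ with $b_j<K$. Advancing it changes the sign of unit $j+1$, whose sign and depth pass from $(s,K)$ to $(-s,0)$. The next signal is then multiplied by $(-1)^K(-1)^{K+1}=-1$, and so on. All later units are thus reset, and the network counts in base $J$.

After $T=J^d-1$ steps all depths equal $K$, and the root has the largest score, equal to $1$. The total score varies by at most $\sum_j(2j+1)\tau=1/3$, so the run is balanced.

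We use the first form of Lemma 1 for the greedy criterion and the second for the multiplier criterion. In both cases there are $n$ assets. The number $L$ of types other than $\pi_T=(0,+1,K)$ is less than $2nJ$. The type $\pi_T$ belongs to no $W_l$ and is not an earlier $\pi_l$. Since $N\ge2q$, conditions (C1) and (C2) hold whenever

$$\text{each of these $L$ types has at least two copies, and together they have fewer than $q$.} \tag{A.4}$$

To obtain (C3), attach to the $N$ returns numbers $U\in[0,1]$ that are pairwise at least $\kappa>0$ apart. For the multiplier criterion, take the shifts $\xi=U$.

For the greedy criterion, let $\lambda_{\min}$ be the least multiplier along the path, and put $\omega=\kappa\lambda_{\min}/2$. Let $h(t)$ be the number of distinct priorities above $p(t)$, and take $\xi=\omega^{h(t)}U$ for a copy of type $t$. Every $t\in B_l\setminus\{\pi_l\}$ has $h(t)>h(\pi_l)$, so its gaps are at most $\omega^{h(\pi_l)+1}$. The gaps of $\pi_l$ are at least $\kappa\omega^{h(\pi_l)}$. Since all multipliers lie in $[\lambda_{\min},1]$, (C3) follows.

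Under (A.4) and this separation, Lemma 2 gives at least $2T+1\ge J^d$ passes, on a whole neighborhood of the data.

*Part 2.* Take $J=\lfloor q/(4n)\rfloor$. Give two copies to each of the $L$ types, and all remaining returns to $\pi_T$. Then $2L<4nJ\le q$, so (A.4) holds.

*Part 3.* Take $J$ as in the statement and $\kappa=\beta/(4N^2)$. Generate each return independently. Its type is each of the $L$ types with probability $q/(2NL)$, and is $\pi_T$ otherwise. Its number $U$ is uniform on $[0,1]$. There are three ways in which the hypotheses can fail.

- One of the $L$ types has fewer than two copies. Its expected count is $\mu=q/(2L)\ge8\ln(4q/\beta)$. By the Chernoff bound, this event has probability at most $Le^{-\mu/8}\le\beta/4$.
- The $L$ types have at least $q$ copies in total. The expected total is $q/2$, so the probability is at most $e^{-q/6}\le\beta/4$.
- Two of the numbers $U$ are closer than $\kappa$. This has probability at most $N^2\kappa=\beta/4$.

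Finally, add to each return independent noise, uniform on $[-\zeta,\zeta]^n$. The resulting distribution has a density and bounded support. Every sample that avoids the three events has a neighborhood on which the passes are unchanged. For sufficiently small $\zeta>0$, the noise therefore adds at most $\beta/4$ to the probability of failure. □
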